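\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ov}{\overline{v}}
\newcommand{\cond}[2]{\par\medskip\noindent
\framebox[\linewidth]{\parbox{.95\linewidth}{\textbf{#1}\ \itshape #2}}\par\medskip}

\title{Complexity of inheritance of $\cF$-convexity and superadditivity
for restricted games induced by strength partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(N,E,w)$ be a communication graph with $n$ vertices and positive
edge-weights. The strength partition $\cP_G(A)$ of a connected coalition $A$ is
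the finest partition minimizing the weight of the deleted edges per additional
component. It associates with a game $(N,v)$ the restricted game
$\ov(A)=\sum_{F\in\cP_G(A)}v(F)$. A game is $\cF$-convex if the convexity
inequality holds for connected coalitions with connected intersection. We
characterize the weighted graphs on which $\ov$ is $\cF$-convex for every
superadditive and $\cF$-convex game $v$, and we recognize them with $O(n^5)$
arithmetic operations. This answers a question of Skoda. In contrast, on
complete graphs with polynomially bounded integer weights, it is coNP-complete
to decide whether superadditivity is inherited, whether total balancedness is
inherited, and whether $\ov$ has a non-empty core for every convex game $v$.
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players who communicate along the edges of a simple
graph $G=(N,E,w)$ with positive weights. A non-empty coalition $A$ is
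\emph{connected} if the induced graph $G_A=(A,E(A))$ is connected. For a
partition $\Pi$ of $A$, let $w(\Pi)$ be the total weight of the edges between
distinct blocks. The \emph{strength} of a connected coalition with at least two
players \citep{Gusfield83,Cunningham85} is
\begin{equation}\label{eqStrength}
\sigma(A)=\min_{|\Pi|\ge2}\frac{w(\Pi)}{|\Pi|-1}.
\end{equation}
There is a finest optimal partition. It is called the \emph{strength partition}
$\cP_G(A)$, and its blocks are the maximal groups that are more strongly tied
than $A$ itself. \citet{GS12} introduced the correspondence $\cP_G$, under the
name of Gusfield correspondence, together with the restricted game
\begin{equation}
\ov(A)=\sum_{F\in\cP_G(A)}v(F).
\end{equation}
The inheritance problem asks on which graphs a given property passes from every
game $v$ to $\ov$. We consider superadditivity, properties of the core, and
$\cF$-convexity, where $\cF$ is the family of connected coalitions.

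For the game of \citet{Myerson77}, in which a coalition splits into its
components, superadditivity is always inherited \citep{Owen86}, and convexity is
inherited exactly when every cycle induces a complete graph \citep{NB91}. For
$\cP_G$, the main result of \citet{GS12} concerns cycle-free graphs. On these
graphs the strength is the smallest edge-weight, and $\cP_G$ reduces to the
correspondence $\cP_{\min}$ that deletes the lightest edges of a coalition. Later
work on graphs with cycles dealt with this simpler correspondence.
\citet{Skoda19} characterized inheritance of $\cF$-convexity for $\cP_{\min}$ by
conditions on stars, paths, cycles, pans and adjacent cycles, and \citet{Skoda16}
tested these conditions in $O(n^6)$ time. Classical convexity was then treated
for $\cP_{\min}$ and for a componentwise variant \citep{Skoda17b,Skoda20}, and
by an abstract criterion for arbitrary correspondences \citep{Skoda17a}. The
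conclusion of \citet{Skoda16} asks whether inheritance of convexity or of
$\cF$-convexity can be decided in polynomial time for $\cP_G$ itself. The
difficulty is that $\cP_{\min}$ depends only on the order of the weights, whereas
$\cP_G$ depends on comparisons between sums of arbitrarily many of them.

We answer the question on $\cF$-convexity for all graphs with positive weights.
As in \citet{Skoda16}, the underlying games are assumed superadditive and
$\cF$-convex. Theorem~\ref{thChar} describes all the graphs with inheritance, and
Theorem~\ref{thPoly} recognizes them with $O(n^5)$ operations. We then show that
the more elementary inheritance problems are intractable. On complete graphs, it
is coNP-complete to decide inheritance of superadditivity, inheritance of total
balancedness, and non-emptiness of the core of $\ov$ for all convex $v$
(Theorem~\ref{thHard}). For $\cP_{\min}$ and for Myerson's game these three
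properties hold on every graph. To our knowledge, no inheritance problem for
these correspondences was previously known to be hard.

On a complete graph, each of the three hard properties is a consequence of
inheritance of $\cF$-convexity. An efficient algorithm therefore cannot begin by
testing superadditivity, and it has to use the convexity inequalities from the
start. We first prove that unanimity games suffice. It follows that a block with
at least two players has exactly one neighbor in the coalition it comes from,
which leaves three possible shapes for a strength partition. For each shape we
determine when one more weakly attached player can be added. This gives three
conditions, to be applied along the successive strength partitions of $N$. One of
them requires a quadratic function to be positive on exponentially many
coalitions. The convexity inequalities force its relevant quadratic coefficients
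to have one sign, and minimum cuts then decide it. Superadditivity alone allows
both signs, and the same function then encodes the independent set problem.

Section~\ref{secPrelim} fixes the notation and collects properties of the
strength. Section~\ref{secCond} proves the characterization, and
Section~\ref{secAlgo} derives the algorithm. The hardness results are in
Section~\ref{secHard}.

\section{Preliminary definitions and results}\label{secPrelim}

A \emph{game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Put
\[
\Delta v(A,B)=v(A\cup B)+v(A\cap B)-v(A)-v(B).
\]
The game is \emph{convex} if $\Delta v(A,B)\ge0$ for all $A,B$,
\emph{superadditive} if this holds for disjoint $A,B$, and \emph{$\cF$-convex} if
it holds whenever $A$, $B$ and $A\cap B$ are connected. The \emph{core} consists
of the vectors $x\in\mathbb R^N$ with $x(N)=v(N)$ and $x(A)\ge v(A)$ for all $A$.
A game is \emph{totally balanced} if each of its subgames has a non-empty core.
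Convex games are totally balanced \citep{Shapley71}. For $S\ne\emptyset$, the
\emph{unanimity game} $u_S$ equals $1$ on the supersets of $S$ and $0$ elsewhere.
It is convex. There is \emph{inheritance of $\cF$-convexity} if $\ov$ is
$\cF$-convex for every superadditive and $\cF$-convex game $v$.

We write $\cP$ for $\cP_G$, and we set $\sigma(\{i\})=+\infty$ and
$\cP(\{i\})=\{\{i\}\}$. The way in which disconnected coalitions are split plays
no role here: $\cF$-convexity does not involve them, and the graphs of
Section~\ref{secHard} are complete.

We abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ by $A+i$ and $A-i$. A
\emph{neighbor} of $A$ is a vertex outside $A$ adjacent to a vertex of $A$. We
put $w(xy)=0$ if $xy\notin E$. We denote by $w(A)$ the total weight of $E(A)$,
and we put $w(i,A)=\sum_{x\in A}w(ix)$. A block is \emph{non-trivial} if it has
at least two vertices. Two vertices are \emph{joined in $A$} if they lie in the
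same block of $\cP(A)$, and \emph{separated in $A$} if they lie in different
blocks. An edge is \emph{weak in $A$} if its ends are separated in $A$. We say
that $\cP(A)$ \emph{refines} $\cP(B)$ if each block of $\cP(A)$ lies in a block
of $\cP(B)$. The partition induced by $\cP(B)$ on $A\subseteq B$ is
$\cP(B)_{|A}$.

We use the following results. Running times count arithmetic operations and
comparisons.

\begin{theorem}\label{thKnown}
\leavevmode
\begin{enumerate}[1)]
\item \citep{GS12} A correspondence $\cP$ preserves superadditivity if and only
if $\cP(A)$ refines $\cP(B)$ for all $A\subseteq B\subseteq N$.
\item \citep{Olariu88} A connected graph with no induced subgraph consisting of a
triangle and a pendant edge is triangle-free or complete multipartite.
\item \citep{CC94} The strength of a connected weighted graph on $n$ vertices,
with an optimal partition, can be computed in $O(n^4)$ time.
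\item \citep{PR75} A quadratic function of $n$ variables in $\{0,1\}$ whose
quadratic coefficients are non-positive can be minimized by one minimum cut
computation, hence in $O(n^3)$ time.
\end{enumerate}
\end{theorem}

The next properties belong to the standard theory of the strength (see
\citealp{Cunningham85,CGHL92,CFLLP25}). We prove them in the form needed below.

\begin{lemma}\label{lemBasic}
Let $A$ and $B$ be connected sets.
\begin{enumerate}[(a)]
\item If $A\cap B\neq\emptyset$, then
$\sigma(A\cup B)\ge\min(\sigma(A),\sigma(B))$.
\item If $|A|\ge2$, there is a finest optimal partition $\cP(A)$. Its blocks are
the maximal connected sets $X\subseteq A$ with $\sigma(X)>\sigma(A)$.
\item If $i$ is a neighbor of $A$, then
$\min(\sigma(A),w(i,A))\le\sigma(A+i)\le w(i,A)$. Moreover
$\cP(A+i)=\{A,\{i\}\}$ if and only if $w(i,A)<\sigma(A)$.
\item If $X\in\cP(A)$ and $i\in A$ is a neighbor of $X$, then $w(i,X)<\sigma(X)$.
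\item Suppose that $A\cap B=\{r\}$ and that no edge links $A-r$ to $B-r$. Then
$\sigma(A\cup B)=\min(\sigma(A),\sigma(B))$. An edge of $E(A)$ is weak in
$A\cup B$ if and only if it is weak in $A$ and $\sigma(A)\le\sigma(B)$.
\item A bridge of $G_A$ is weak in $A$ if and only if its weight is $\sigma(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cases where $A$ or $B$ is a singleton are immediate.

(a) Let $\Pi$ be a partition of $A\cup B$, with $k$ blocks meeting $A$. Merging
these blocks gives a partition with $|\Pi|-k+1$ blocks, all of which meet $B$.
Hence $w(\Pi)\ge\sigma(A)(k-1)+\sigma(B)(|\Pi|-k)$.

(b) Let $\Pi$ be optimal. If a block $X$ is replaced by a partition $\Pi'$ of
$X$, then \eqref{eqStrength} gives $w(\Pi')\ge\sigma(A)(|\Pi'|-1)$, with equality
exactly when the new partition is optimal. So $X$ is connected and
$\sigma(X)\ge\sigma(A)$. By splitting optimally the blocks of strength
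$\sigma(A)$, as long as there are any, we reach an optimal refinement of $\Pi$
whose blocks all have strength greater than $\sigma(A)$. Now let $Y\subseteq A$
be connected with $\sigma(Y)>\sigma(A)$. If $Y$ met several blocks of an optimal
partition, merging them would give a partition $\Pi''$ with
$w(\Pi'')<\sigma(A)(|\Pi''|-1)$, which is impossible. So the refinement has the
stated blocks and does not depend on $\Pi$.

(c) The partition $\{A,\{i\}\}$ gives the upper bound. A partition $\Pi$ of $A+i$
has weight at least $w(i,A)+\sigma(A)(|\Pi|-2)$ if $\{i\}\in\Pi$, and at least
$\sigma(A)(|\Pi|-1)$ otherwise. This gives the lower bound. The last assertion
follows from (b).

(d) Otherwise (c) gives $\sigma(X+i)\ge\sigma(X)>\sigma(A)$, contrary to (b).

(e) Let $Y\subseteq A\cup B$ be connected and contain an edge of $E(A)$. Then
$Y\cap A$ is connected. Also $\sigma(Y)\le\sigma(Y\cap A)$, since a partition of
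$Y\cap A$ extends to $Y$ by putting the vertices of $Y\setminus A$, if any, in
the block of $r$. The two assertions now follow from (a) and (b).

(f) Every connected $X\subseteq A$ containing the bridge $e$ has
$\sigma(X)\le w(e)$, with equality for $X=e$. Apply (b).
\end{proof}

Since blocks are connected, $\cP(A)$ is determined by the weak edges. We often
use the following case of (e): in an induced path $xyz$, the edge $xy$ is weak if
and only if $w(xy)\le w(yz)$.

\section{Necessary and sufficient conditions on edge-weights}\label{secCond}

A \emph{square} is a triple $(A,i,j)$ in which $A$ is connected and $i,j$ are
distinct neighbors of $A$. We call a connected set $X$ \emph{admissible} if it
satisfies the two conditions below. Connected subsets of an admissible set are
admissible.

\cond{Monotonicity Condition.}{For all connected sets $A\subseteq B\subseteq X$,
$\cP(A)$ refines $\cP(B)$. Equivalently, an edge of $E(A)$ that is weak in $B$ is
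weak in $A$.}

\cond{Square Condition.}{For every square $(A,i,j)$ in $X$, two vertices of $A$
that are joined both in $A+i$ and in $A+j$ are joined in $A$.}

These conditions are a local form of the criterion of \citet{GS12} for unanimity
games. For convexity with an arbitrary correspondence, \citet{Skoda17a} needs a
further condition on cyclic sequences of blocks. No such condition is needed
here, because a new player causes at most one merger.

\begin{proposition}\label{propCrit}
If $G$ is connected, the following claims are equivalent.
\begin{enumerate}[1)]
\item There is inheritance of $\cF$-convexity.
\item $\overline{u_S}$ is $\cF$-convex for every $S$ with $|S|=2$.
\item $N$ is admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly 1) implies 2). Assume 2), and let $f=\overline{u_{\{x,y\}}}$. Then
$f(A)=1$ if $x$ and $y$ are joined in $A$, and $f(A)=0$ otherwise. In particular
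$f$ vanishes on singletons and on edges. If $A$ is connected and $ai$ is an edge
with $a\in A$ and $i\notin A$, then $\Delta f(A,\{a,i\})\ge0$ reads
$f(A+i)\ge f(A)$. Adding one vertex at a time gives Monotonicity. The
inequalities $\Delta f(A+i,A+j)\ge0$ give the Square Condition.

Assume 3). Let $v$ be superadditive and $\cF$-convex, and let $(A,i,j)$ be a
square. We claim that $\cP(A+i)$ arises from $\cP(A)\cup\{\{i\}\}$ by merging one
non-empty subfamily into a single block $F_i$. If $\sigma(A+i)<\sigma(A)$, this
holds with $F_i=A$ by Lemma~\ref{lemBasic}(b). Otherwise let $F_i$ be the block
containing $i$. Any other block has strength greater than
$\sigma(A+i)\ge\sigma(A)$. It therefore lies in a block of $\cP(A)$, and equals
that block by Monotonicity. This proves the claim. Define $F_j$ in the same way.

Let $\Pi=\cP(A)\cup\{\{i\},\{j\}\}$. For a union $U$ of blocks of $\Pi$, put
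$g(U)=v(U)-\sum_{F\in\Pi,\,F\subseteq U}v(F)$. Then
\[
\ov(A+i)=\ov(A)+v(\{i\})+g(F_i),
\]
and likewise for $j$. By Monotonicity, each of $F_i$, $F_j$ and the blocks of
$\Pi$ lies in a block of $\cP(A+i+j)$. If $F_i\cap F_j=\emptyset$, then
superadditivity gives $\Delta\ov(A+i,A+j)\ge0$. Otherwise the Square Condition
shows that $F_i\cap F_j$ is a single block of $\cP(A)$, so it is connected.
Superadditivity and $\cF$-convexity then give
\[
\Delta\ov(A+i,A+j)\ge g(F_i\cup F_j)-g(F_i)-g(F_j)=\Delta v(F_i,F_j)\ge0 .
\]
Finally let $A$, $B$ and $A\cap B$ be connected. Choose chains of connected sets
$A\cap B=A_0\subset\dots\subset A_p=A$ and
$A\cap B=B_0\subset\dots\subset B_q=B$ that add one vertex at a time. Then
\[
\Delta\ov(A,B)=\sum_{k=1}^p\sum_{l=1}^q
\Delta\ov(A_k\cup B_{l-1},\,A_{k-1}\cup B_l),
\]
and each term comes from a square.
\end{proof}

A connected set $X$ is \emph{flat} if $\cP(A)$ consists of singletons for every
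connected $A\subseteq X$. Flat sets are admissible. Conversely, an admissible set
whose own partition consists of singletons is flat, by Monotonicity. If
$K\subseteq K'$ are connected subsets of a flat set and $|K|\ge2$, then
Lemma~\ref{lemBasic}(b) gives
\begin{equation}\label{eqFlat}
\frac{w(K)}{|K|-1}=\sigma(K)\le\sigma(K').
\end{equation}
We call $X$ \emph{metric} if $w(xy)\le w(xz)+w(zy)$ for all distinct
$x,y,z\in X$. Non-adjacency is then transitive, so $G_X$ is complete
multipartite.

\begin{lemma}\label{lemFlat}
A connected set $X$ is flat if and only if it is metric or $G_X$ is a tree or a
cycle with constant weights. In particular a flat set induces a tree or a
$2$-connected graph, and its connected triples are metric.
\end{lemma}

\begin{proof}
Trees with constant weight $\mu$ are flat by Lemma~\ref{lemBasic}(e). A cycle
with constant weight $\mu$ has strength at least $\mu$, and its proper connected
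subsets are such trees, so it is flat by Lemma~\ref{lemBasic}(b). Let $X$ be
metric, let $Y\subset X$ be connected with $|Y|\ge2$, and let
$i\in X\setminus Y$. Summing $w(xy)\le w(ix)+w(iy)$ over the pairs of $Y$ gives
$w(i,Y)\ge w(Y)/(|Y|-1)\ge\sigma(Y)$. By Lemma~\ref{lemBasic}(d), $Y$ is not a
block of the partition of a connected subset of $X$. So $X$ is flat.

Conversely let $X$ be flat. By Lemma~\ref{lemBasic}(c),
\begin{equation}\label{eqNoDrop}
w(i,Y)\ge w(Y)/(|Y|-1)
\end{equation}
whenever $Y\subset X$ is connected, $|Y|\ge2$, and $i\in X$ is a neighbor of $Y$.
Taking an edge for $Y$ shows that connected triples are metric. In particular
consecutive edges of an induced path have equal weights. Suppose that a vertex
$i$ outside an induced cycle $Y$ has exactly one neighbor $y$ on it. The two
cycle edges at $y$ then have weight $w(iy)$, and so do all cycle edges if
$|Y|\ge4$. This contradicts \eqref{eqNoDrop}. Hence no vertex outside an induced
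cycle has exactly one neighbor on it.

By Theorem~\ref{thKnown}, $G_X$ is complete multipartite or triangle-free. In the
first case each triple is connected or edgeless, so $X$ is metric. In the second
case the weights are constant. If $G_X$ is not a tree, take a shortest cycle. If
its length is at least five, no outside vertex has two neighbors on it, so it is
all of $G_X$. If its length is four, extend it to a maximal induced complete
bipartite subgraph. An outside vertex adjacent to one side has no neighbor on the
other side, and it misses a vertex of the first side by maximality. It then has
exactly one neighbor on some induced $4$-cycle, which is excluded. So $G_X$ is
complete bipartite.

A connected complete multipartite graph that is not a tree is $2$-connected,
which gives the last assertion.
\end{proof}

A \emph{cone} is a pair $(X,t)$ in which $X$ is connected, $|X|\ge2$, and $t$ is
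a neighbor of $X$ with $w(t,X)<\sigma(X)$. Thus $\cP(X+t)=\{X,\{t\}\}$. We call
$X$ the \emph{base}. The cone is \emph{admissible} if $X+t$ is admissible. It is
\emph{sharp} if $\cP(A)=\{A-t,\{t\}\}$ for every connected $A\subseteq X+t$ with
$t\in A$ and $|A|\ge2$.

We distinguish three mutually exclusive types of connected sets $X$ with
$|X|\ge2$.
\begin{description}
\item[Type I.] The weak edges of $X$ form a tree $T$, and each non-trivial block
of $\cP(X)$ contains exactly one vertex of $T$, which is a leaf.
\item[Type II.] $X$ is flat and $G_X$ is $2$-connected (so $|X|\ge3$).
\item[Type III.] $X=Y+r$, where $(Y,r)$ is a cone and $r$ is adjacent to at least
two vertices of $Y$.
\end{description}
In type I, $T$ is an induced subgraph, and its edges are bridges of $G_X$ of
weight $\sigma(X)$. Each non-trivial block $Y$ has a unique neighbor $r$ in $X$.
The cone $(Y,r)$ is called a \emph{branch} of $X$.

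\begin{lemma}\label{lemTypes}
Every admissible set $X$ with $|X|\ge2$ has type I, II or III. If $(X,t)$ is an
admissible cone, then $t$ is adjacent to no non-trivial block of $\cP(X)$.
\end{lemma}

\begin{proof}
If $X$ is flat, it has type I or II by Lemma~\ref{lemFlat}. Otherwise let $Y$ be
a non-trivial block. By Lemma~\ref{lemBasic}(c) and (d), each neighbor $i\in X$
of $Y$ satisfies $\cP(Y+i)=\{Y,\{i\}\}$. Since $\cP(Y)$ has at least two blocks,
the Square Condition shows that $Y$ has exactly one neighbor $r$ in $X$. In a
cone $(X,t)$ we have $w(t,Y)<\sigma(X)<\sigma(Y)$. So if $t$ were adjacent to
$Y$, the square $(Y,r,t)$ would violate the Square Condition. This proves the
second assertion.

Suppose that $r$ is adjacent to at least two vertices of $Y$, and let $z$ be one
of them. The block containing $r$ has at least two neighbors, so it is $\{r\}$.
Suppose that $X\ne Y+r$. Then $r$ is adjacent to some $s\in X\setminus Y$, and
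$s$ is not adjacent to $Y$. The edges $rs$ and $rz$ are weak in every connected
subset of $X$ containing them. In the path $srz$ this gives $w(rs)=w(rz)$. In
$Y+r+s$ it gives $\sigma(Y+r)\le w(rs)$, by Lemma~\ref{lemBasic}(e). But
$\sigma(Y+r)=w(r,Y)>w(rz)$, a contradiction. So $X=Y+r$ has type III.

In the remaining case every non-trivial block is incident with exactly one weak
edge. The ends of the weak edges then form a connected set $D$ that meets each
block exactly once. By Monotonicity $D$ is flat. The vertices of $D$ in
non-trivial blocks have degree one in $G_D$, so $G_D$ is a tree by
Lemma~\ref{lemFlat}. Thus $X$ has type I.
\end{proof}

\begin{proposition}\label{propBranch}
A set $X$ of type I is admissible if and only if its branches are admissible. In
that case, for connected $A\subseteq X$, the non-trivial blocks of $\cP(A)$ are
those of the partitions $\cP(A\cap(Y+r))$, where $(Y,r)$ ranges over the branches
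with $A\cap Y\ne\emptyset$.
\end{proposition}

\begin{proof}
Necessity is clear. Assume that the branches are admissible. Put $\mu=\sigma(X)$
and $A_Y=A\cap(Y+r)$, a set that is connected or empty. The description of
$\cP(A)$ is trivial if $A$ lies in a block of $\cP(X)$. Otherwise, whenever $A$
meets $Y$, it contains the bridge between $r$ and $Y$. This bridge is weak in
$A_Y$, so $\sigma(A_Y)=\mu$ and $\sigma(A\cap Y)\ge\mu$. The graph $G_A$ is
obtained by gluing edges of $T$ and the graphs $G_{A\cap Y}$ at single vertices.
By Lemma~\ref{lemBasic}(e), its edges in $T$ are weak in $A$, and an edge of
$E(A\cap Y)$ is weak in $A$ exactly when it is weak in $A_Y$. This proves the
description, and Monotonicity follows from it.

Suppose that $x,y\in A$ violate the Square Condition for $(A,i,j)$. Then
$x,y\in Y$ for some branch $(Y,r)$. They are separated in $A_Y$ and joined in
$(A+i)_Y$ and in $(A+j)_Y$. Hence $i,j\in Y+r$, and $(A_Y,i,j)$ violates the
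Square Condition in the branch, a contradiction.
\end{proof}

It remains to decide when a cone $(X,t)$ is admissible. There is one condition
for each type of base. Throughout, $Z$ is the set of vertices of $X$ adjacent
to $t$.

\cond{Tree Condition (base of type I).}{
\begin{enumerate}[1)]
\item Each vertex of $Z$ forms a singleton block of $\cP(X)$.
\item Each branch of $X$ is admissible and sharp.
\item Non-adjacent vertices $z,z'\in Z$ satisfy $w(tz)=w(tz')$. If $|Z|\ge3$,
any two vertices of $Z$ are at distance at most two in $T$.
\end{enumerate}}

\begin{proposition}\label{propTree}
A cone $(X,t)$ with base of type I is admissible if and only if it satisfies the
Tree Condition. In that case, for every connected $A\subseteq X+t$ containing
$t$, the blocks of $\cP(A)$ are $\{t\}$ and the components of $A-t$. The cone is
then sharp if and only if $Z$ is a clique.
\end{proposition}

\begin{proof}
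By Lemma~\ref{lemTypes} and Proposition~\ref{propBranch}, each side of the
equivalence implies that $X$ is admissible and that 1) holds. We assume these two
facts, and we reformulate 3) and 2).

Let $A\subseteq X+t$ be connected and contain $t$, and let $K$ be a component of
$A-t$. Then $K$ meets $Z$. If $|K|\ge2$, it contains an edge of $T$, which is a
weak bridge of $K$, so $\sigma(K)=\sigma(X)$. In all cases $w(t,K)<\sigma(K)$.
Hence $\cP(K+t)=\{K,\{t\}\}$ and $\sigma(K+t)=w(t,K)$. By
Lemma~\ref{lemBasic}(e), $\{t\}$ is a block of $\cP(A)$ if and only if
\begin{equation}\label{eqEqual}
w(t,K)\text{ has the same value for all components $K$ of }A-t,
\end{equation}
and $\cP(A)$ is then as stated.

We show that \eqref{eqEqual} holds for all such $A$ if and only if 3) holds.
Assume \eqref{eqEqual}. The sets $\{t,z,z'\}$ give the first part of 3). Let
$z_1,z_2,z_3\in Z$ be distinct, and let $K$ be the path of $T$ from $z_1$ to
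$z_2$. If $z_3$ were neither on $K$ nor adjacent to $K$, we would get
$w(t,K)=w(tz_3)=w(tz_1)$, which is absurd. By symmetry each of the three vertices
is within distance one of their median in $T$, and 3) follows. Conversely assume
3), and let $A-t$ have several components. Suppose that one of them contains two
vertices $z_1,z_2\in Z$. A vertex of $Z$ in another component is at distance at
least two from the path of $T$ between them, hence at distance at least three
from $z_1$ or $z_2$. This contradicts 3). So each component contains exactly one
vertex of $Z$, and \eqref{eqEqual} holds.

Next, all branches are sharp if and only if
\begin{equation}\label{eqTrace}
\cP(K)=\cP(X)_{|K}\quad\text{for every connected $K\subseteq X$ meeting }Z.
\end{equation}
Indeed, if such a set $K$ meets the base of a branch $(Y,r)$, then it contains
$r$, by 1). Conversely, every connected subset of $Y+r$ containing $r$ is the
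trace of such a set $K$: add the path of $T$ from $r$ to a vertex of $Z$. The
equivalence now follows from Proposition~\ref{propBranch}.

Suppose that the cone is admissible. Monotonicity gives \eqref{eqEqual}. If
$K\subseteq X$ is connected and meets $Z$, then it is a block of $\cP(K+t)$. For
each neighbor $j\in X$ of $K$, the square $(K,t,j)$ therefore gives
$\cP(K+j)_{|K}=\cP(K)$. Adding vertices until $X$ is reached yields
\eqref{eqTrace}. So the Tree Condition holds.

Conversely suppose that the Tree Condition holds. Monotonicity follows from the
description of $\cP(A)$ and from the admissibility of $X$. Squares inside $X$
satisfy the Square Condition, and so do the squares $(K,t,j)$, by
\eqref{eqTrace}. Let $(A,i,j)$ be a square with $t\in A$, and suppose that two
distinct components of $A-t$ are joined in $A+i$ and in $A+j$. Choose a vertex of
$Z$ in each. The path of $T$ between these two vertices consists of bridges of
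$G_X$, so it lies both in $A-t+i$ and in $A-t+j$. It then lies in $A-t$, a
contradiction.

Finally, $A-t$ is connected for all connected $A\ni t$ with $|A|\ge2$ exactly
when $Z$ is a clique.
\end{proof}

For a cone with base of type II, put
\[
C=C(X,t)=\{c\in X:\ X+t-c\text{ is connected and flat}\}.
\]

\cond{Flat Condition (base of type II).}{If $C\subseteq K\subseteq X$, $|K|\ge2$
and $K+t$ is connected, then $K$ is connected and
\[
w(K)>(|K|-1)\,w(t,K).
\]}

\begin{proposition}\label{propFlatCone}
A cone $(X,t)$ with base of type II is admissible if and only if it satisfies the
Flat Condition. In that case, for connected $A\subseteq X+t$ with $|A|\ge2$, we
have $\cP(A)=\{A-t,\{t\}\}$ if $C+t\subseteq A$, and $\cP(A)$ consists of
singletons otherwise. The cone is then sharp if and only if $C=\emptyset$.
\end{proposition}

\begin{proof}
Assume the Flat Condition. A set that misses a vertex of $C+t$ lies in a flat
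set. For the other sets, \eqref{eqFlat} and Lemma~\ref{lemBasic}(c) give the
stated partition. Monotonicity follows. The Square Condition holds because $A$
contains $C+t$ whenever $A+i$ and $A+j$ do. The cone is sharp if $C=\emptyset$.
If $c\in C$, the set $X+t-c$ is flat and has at least three vertices, so the cone
is not sharp.

Assume that the cone is admissible, and let $K$ satisfy the hypotheses of the
condition. By \eqref{eqFlat} and Lemma~\ref{lemBasic}, it suffices to prove that
$K$ is a block of $\cP(K+t)$. By Monotonicity $\{t\}$ is a block, so otherwise
two vertices $x,y\in K$ are separated in $K+t$. Choose $K'$ maximal such that
$K\subseteq K'\subseteq X$, the set $K'+t$ is connected, and $x,y$ are separated
in $K'+t$. Then $K'\ne X$. Adding any neighbor of $K'+t$ in $X$ joins $x$ and
$y$, so by the Square Condition there is only one such neighbor $c$. Since $G_X$
is $2$-connected, $K'=X-c$, and $K'$ is connected.

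As $K'$ is not contained in a block of $\cP(K'+t)$, we have
$\sigma(K')\le\sigma(K'+t)$. A non-trivial block of $\cP(K'+t)$ would avoid $t$
by Monotonicity. It would be a subset of $K'$ of strength greater than
$\sigma(K')$, contrary to \eqref{eqFlat}. So $\cP(K'+t)$ consists of singletons,
and $K'+t$ is flat. Hence $c\in C\subseteq K'$, a contradiction.
\end{proof}

Now let the base $X=Y+r$ have type III. Let $R$ be the set of vertices of $Y$
adjacent to $r$, and put
\[
\varepsilon=w(tr),\qquad R_0=\{z\in R:\ w(rz)=\varepsilon\},\qquad
R_1=R\setminus R_0 .
\]
Since $|R|\ge2$, Lemma~\ref{lemTypes} shows that $Y$ has type I or II whenever
$(Y,r)$ is admissible.

\cond{Pendant Condition (base of type III).}{We have $Z=\{r\}$, the cone $(Y,r)$
is admissible, and $\varepsilon\le w(rz)$ for all $z\in R$. Moreover one of the
following holds.
\begin{enumerate}[(a)]
\item $R_0=\emptyset$ and $(Y,r)$ is sharp.
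\item $R_0\ne\emptyset$, $Y$ has type I, and either $|R|=2$ or $R_1$ consists of
one vertex, adjacent to all vertices of $R_0$.
\item $R_0\ne\emptyset$, $Y$ has type II, and $R$ consists of two adjacent
vertices. Furthermore $C(Y,r)\subseteq R_1$ if $R_1\ne\emptyset$, and
$C(Y,r)\subseteq R$ otherwise.
\end{enumerate}}

\begin{proposition}\label{propPendant}
A cone $(X,t)$ with base of type III is admissible if and only if it satisfies
the Pendant Condition. It is then sharp if and only if $R_0=\emptyset$.
\end{proposition}

\begin{proof}
The first sentence of the condition is necessary, by Lemma~\ref{lemTypes} and by
Monotonicity applied to the paths $trz$. We assume it from now on.

Call a connected subset of $X$ \emph{rooted} if it contains $r$ and at least one
other vertex. By Monotonicity in $X$, $\{r\}$ is a block of the partition of
every rooted set. By Lemma~\ref{lemBasic}(b), $\sigma$ is therefore
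non-decreasing on rooted sets. In particular $\sigma(A)\ge w(rz)\ge\varepsilon$
for $A$ rooted and $z\in A\cap R$. Call a rooted set \emph{low} if its strength
is $\varepsilon$, and \emph{high} otherwise. Rooted supersets of high sets are
high, and Lemma~\ref{lemBasic}(e) gives
\[
\cP(A+t)=\begin{cases}\{A,\{t\}\}&\text{if $A$ is high,}\\
\cP(A)\cup\{\{t\}\}&\text{if $A$ is low.}\end{cases}
\]
Hence $X+t$ satisfies Monotonicity. A square $(A,t,j)$ imposes a requirement only
if $A$ is high, namely $\cP(A+j)_{|A}=\cP(A)$. Together these requirements say
that $\cP(A)=\cP(X)_{|A}$ for all high $A$. Since $X$ is admissible, a square
$(A+t,i,j)$ imposes a requirement only if $A$ is low and one of $A+i$, $A+j$ is
high. Thus the cone is admissible if and only if the following hold.
\begin{enumerate}[(i)]
\item $\cP(A)=\{A-r,\{r\}\}$ for every high set $A$.
\item A low set $A$ has at most one neighbor $i\in X$ with $A+i$ high.
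\item If there is such a neighbor $i$, then $\cP(A+j)_{|A}=\cP(A)$ for every
other neighbor $j\in X$ of $A$.
\end{enumerate}
Low sets exist exactly when $R_0\ne\emptyset$. This proves the assertion on
sharpness. If $R_0=\emptyset$, only (i) remains, and it says that $(Y,r)$ is
sharp. So assume $R_0\ne\emptyset$.

\smallskip
\noindent\textbf{Claim.} \emph{A rooted set $A$ is low if and only if it avoids
$R_1$ and no component of $A-r$ contains two vertices of $R$.}

If both properties hold, the edges of $G_A$ at $r$ are weak bridges of weight
$\varepsilon$, so $A$ is low. A low set avoids $R_1$ because
$\sigma(A)\ge w(rz)$. Suppose that $A$ avoids $R_1$ and that some path in $A-r$
links two distinct vertices of $R$. Let $K$ be a shortest such path, so that
$K+r$ is an induced cycle. By Propositions~\ref{propTree}
and~\ref{propFlatCone}, either $\cP(K+r)=\{K,\{r\}\}$ or $K+r$ is flat. In the
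first case $\sigma(K+r)=2\varepsilon$. In the second case $K+r$ is a triangle
with two edges of weight $\varepsilon$ or a cycle with constant weight
$\varepsilon$, so $\sigma(K+r)=w(K+r)/|K|>\varepsilon$. In both cases $A$ is
high. This proves the Claim.

\smallskip
\noindent\textbf{Case 1: $Y$ has type I.} Let $T$ be its tree of weak edges.
Assume (i) and (ii), and let $|R|\ge3$. The vertices of $R$ are pairwise within
distance two in $T$, so there is a vertex $c$ of $T$ adjacent to all vertices of
$R-c$. For distinct $z_1,z_2\in R-c$, the set $\{z_1,z_2\}$ is disconnected, so
$\{r,z_1,z_2\}$ is low by (i). Thus $R-c\subseteq R_0$. If $c\in R_0$, the low
set $\{r,c\}$ becomes high on adding $z_1$ or $z_2$. If $c\notin R$, there is a
third vertex $z_3\in R$, and the low set $\{r,z_3,c\}$ becomes high on adding
$z_1$ or $z_2$. Both cases contradict (ii). Hence $R_1=\{c\}$, and (b) holds.

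Conversely assume (b). If $R_1\ne\emptyset$, put $D=R_1$. This is a single vertex
adjacent to all of $R_0$; when $|R|=2$, the adjacency follows from part 3) of the
Tree Condition for $(Y,r)$. If $R_1=\emptyset$, let $D$ be the path of $T$
between the two vertices of $R$. By the Claim, a rooted set is high exactly when
it contains $D$, which gives (ii). The set $D$ is connected, and each vertex of
$R$ lies in $D$ or is adjacent to it. So $A-r$ is connected for high $A$, and
Proposition~\ref{propTree} gives (i). In (iii) the set $A+j$ is low. By the
Claim, $j$ does not link two components of $A-r$, and
Proposition~\ref{propTree} gives (iii).

\smallskip
\noindent\textbf{Case 2: $Y$ has type II.} Assume (ii). By the Claim $X$ is high,
so a maximal low set has exactly one neighbor $c$ in $X$. Since $G_Y$ is
$2$-connected, this set is $X-c$, and $Y-c$ is connected. By the Claim, $Y-c$
contains only one vertex of $R$. Hence $|R|=2$, and no low set contains $R$. If
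the two vertices of $R$ were not adjacent, the two weak edges of the path $R+r$
would both have weight $\varepsilon$, and $R+r$ would be low. So they are
adjacent.

We may therefore assume, for both implications, that $R$ consists of two adjacent
vertices. Put $D=R_1$ if $R_1\neq\emptyset$, and $D=R$ otherwise. By the Claim, a
rooted set is high exactly when it contains $D$, so (ii) holds. By
Proposition~\ref{propFlatCone}, (i) says that every high set with at least three
vertices contains $C(Y,r)$. The intersection of these high sets is $D+r$. This is
clear if $|D|=2$, and if $|D|=1$ it holds because $D$ has at least two neighbors
in $Y$. So (i) is equivalent to $C(Y,r)\subseteq D$. This inclusion also implies
(iii). Indeed $D\subseteq A+i$ gives $j\notin C(Y,r)$, so $A+j$ contains $C(Y,r)$
if and only if $A$ does, and Proposition~\ref{propFlatCone} applies.
\end{proof}

Lemma~\ref{lemTypes} and the propositions of this section give the
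characterization.

\begin{theorem}\label{thChar}
Let $G$ be a connected graph with positive weights and $n\ge2$. There is
inheritance of $\cF$-convexity for $\cP_G$ if and only if one of the following
holds.
\begin{enumerate}[1)]
\item $N$ has type I and its branches are admissible.
\item $N$ has type II.
\item $N=Y+r$ has type III and the cone $(Y,r)$ is admissible.
\end{enumerate}
A cone is admissible if and only if its base has type I, II or III and it
satisfies, respectively, the Tree, Flat or Pendant Condition. An admissible cone
is sharp if and only if, respectively, $Z$ is a clique, $C=\emptyset$, or
$R_0=\emptyset$.
\end{theorem}

The condition on a cone with base $X$ refers only to cones whose bases are blocks
of $\cP(X)$. The recursion therefore terminates.

\section{Complexity of inheritance of $\cF$-convexity with $\cP_G$}
\label{secAlgo}

Only the Flat Condition involves exponentially many sets. Given a vertex $t$,
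define for pairs and sets not containing $t$
\[
q(xy)=w(xy)-w(tx)-w(ty),\qquad q(K)=\sum_{\{x,y\}\subseteq K}q(xy),
\]
where the sum runs over all pairs of distinct vertices, adjacent or not. Then
$q(K)=w(K)-(|K|-1)w(t,K)$. If $K$ is flat and $|K|\ge2$, this reads
\begin{equation}\label{eqQ}
q(K)=(|K|-1)\bigl(\sigma(K)-w(t,K)\bigr).
\end{equation}

\begin{proposition}\label{propTestFlat}
For a cone $(X,t)$ with base of type II, the set $C$ can be computed and the Flat
Condition can be tested in $O(|X|^5)$ time.
\end{proposition}

\begin{proof}
By Lemma~\ref{lemFlat}, flatness can be tested in cubic time, so $C$ is found in
$O(|X|^4)$ time. By the same lemma, $G_X$ is a cycle or is complete multipartite.

\smallskip
\noindent\textbf{Case 1: $G_X$ is a cycle.} There are $O(|X|^2)$ connected sets,
and we test each of them. Suppose that a disconnected set $K$ violates the
condition. Choose $i,j\in X\setminus K$ that separate two components of $K$ on
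the cycle. Both components of $X-i-j$ meet $Z$, so $X-i-j$ also violates the
condition. It thus suffices to test in addition the $O(|X|^2)$ sets of this form.

\smallskip
\noindent\textbf{Case 2: $G_X$ is complete multipartite.} A disconnected set $K$
lies in one part, and $K+t$ is then connected exactly when $K\subseteq Z$. So a
disconnected violating set exists if and only if some part $U$ satisfies
$|U\cap Z|\ge2$ and $C\subseteq U\cap Z$. Assume that no part does. It remains to
test $q(K)>0$ for the connected sets $K\supseteq C$ that meet $Z$ and have
$|K|\ge2$. Each of them contains an edge $e$ with an end in $Z$. Conversely,
every subset of $X$ containing an edge is connected.

Let $C=\emptyset$. Then $Z$ is a clique. It is necessary that $q(e)>0$ for every
edge $e$ of $G_X$ meeting $Z$. This is also sufficient. Given $K$, put
$K'=K\cap Z$ if this set has at least two vertices, and otherwise let $K'$ be an
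edge of $G_K$ meeting $Z$. Then $q(K')>0$, and \eqref{eqFlat} and \eqref{eqQ}
give $\sigma(K)\ge\sigma(K')>w(t,K')=w(t,K)$.

Let $C\ne\emptyset$, and take $c\in C$. Replacing $K$ by
$C\cup e\cup(K\cap Z)$ preserves $w(t,K)$ and, by \eqref{eqFlat}, does not
increase $\sigma(K)$. So the condition holds if and only if, for every edge $e$
of $G_X$ meeting $Z$,
\begin{equation}\label{eqMin}
\min\{q(C\cup e\cup W):\ W\subseteq Z\setminus(C\cup e)\}>0.
\end{equation}
For distinct $x,y\in Z\setminus C$, the triple $\{t,x,y\}$ is a connected subset
of the flat set $X+t-c$. By Lemma~\ref{lemFlat} it is metric, so $q(xy)\le0$. The
function in \eqref{eqMin} is thus quadratic in the incidence vector of $W$, with
non-positive quadratic coefficients. By Theorem~\ref{thKnown}, each of the
$O(|X|^2)$ minima is computed in $O(|X|^3)$ time.
\end{proof}

\begin{remark}
Unlike for $\cP_{\min}$, minimal obstructions can be arbitrarily large complete
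graphs. Let $p\ge1$ be an integer and $L=p+2$. Take the complete graph on
$V\cup\{c,t\}$ with $w(tc)=L$ and
\[
w(tx)=L,\qquad w(cx)=2L+p,\qquad w(xy)=2L-1\qquad(x,y\in V).
\]
The sets $V+c$ and $V+t$ are metric, and $q(U+c)=p|U|-\binom{|U|}2$ for
$U\subseteq V$. For $|V|=2p$, the cone $(V+c,t)$ satisfies the Flat Condition
with $C=\{c\}$. For $|V|=2p+1$, every $x\in V$ is joined to $c$ in $\{c,x,t\}$,
but $q(V+c)=0$, so $V+c$ is not a block of $\cP(N)$. Monotonicity fails.
Inheritance thus fails on this graph, although it holds on all its proper induced
subgraphs.
\end{remark}

\begin{theorem}\label{thPoly}
Let $G$ be any graph with $n$ vertices and positive weights. One can decide in
$O(n^5)$ time whether the $\cP_G$-restricted game of every superadditive and
$\cF$-convex game is $\cF$-convex.
\end{theorem}

\begin{proof}
The components can be treated separately, and isolated vertices impose nothing.
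So let $G$ be connected with $n\ge2$. Split $N$ by an optimal partition, and
repeat on every block with at least two vertices. This takes at most $n-1$
strength computations, hence $O(n^5)$ time. By the proof of
Lemma~\ref{lemBasic}(b), for each set $X$ obtained we find $\cP(X)$ by descending
from $X$ as long as the strength equals $\sigma(X)$. We thus know the family
$\mathcal H$ formed by $N$, the non-trivial blocks of $\cP(N)$, the non-trivial
blocks of their partitions, and so on. It has at most $n-1$ members.

We determine the type of each member in $O(n^3)$ time, and reject if some member
has none of the three types. Otherwise each $X\in\mathcal H$ other than $N$ has a
unique neighbor $t$ in the smallest member of $\mathcal H$ that strictly contains
it. These pairs $(X,t)$ are exactly the cones met in the recursion of
Theorem~\ref{thChar}. We treat them by increasing size of the base, reject if one
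is not admissible, and record which ones are sharp and the sets $C$. With this
information a Tree or Pendant Condition takes $O(n^3)$ time. The members of type
II have no non-trivial block, so they are pairwise disjoint. By
Proposition~\ref{propTestFlat}, all the Flat Conditions together take $O(n^5)$
time.
\end{proof}

\section{Complexity of inheritance of superadditivity and of core properties}
\label{secHard}

In this section $G$ is complete, so all non-empty coalitions are connected. By
Theorem~\ref{thKnown}, superadditivity is inherited if and only if $N$ satisfies
the Monotonicity Condition. Properties of the core have a similar translation.

\begin{lemma}\label{lemCore}
Total balancedness is inherited if and only if $N$ satisfies Monotonicity. The
game $\ov$ has a non-empty core for every convex game $v$ if and only if $\cP(A)$
refines $\cP(N)$ for all $A$.
\end{lemma}

\begin{proof}
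Fix a non-empty $B\subseteq N$. Suppose that $\cP(A)$ refines $\cP(B)$ for all
$A\subseteq B$, and let $v$ be totally balanced. Choose a core vector of the
subgame on each block of $\cP(B)$, and let $x\in\mathbb R^B$ combine them. Then
$x(B)=\ov(B)$, and $x(A)=\sum_{F\in\cP(A)}x(F)\ge\ov(A)$ for $A\subseteq B$. So
the subgame of $\ov$ on $B$ has a non-empty core.

Suppose instead that $i,j$ are joined in some $A\subseteq B$ and separated in
$B$. The game $\overline{u_{\{i,j\}}}$ equals $1$ on $A$, and $0$ on $B$ and on
singletons. Its subgame on $B$ has an empty core. The two assertions follow by
taking all sets $B$, or $B=N$ only.
\end{proof}

Both reductions start from the independent set problem, which is NP-complete
\citep{Karp72}. An instance is a graph $H=(V,E_H)$ and an integer $k$ with
$2\le k\le|V|$. The question is whether $H$ has an independent set of size $k$.

\begin{proposition}\label{propHardOne}
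From $(H,k)$ one can build in polynomial time a complete graph, with positive
integer weights at most $3n$, that satisfies Monotonicity if and only if $H$ has
no independent set of size $k$.
\end{proposition}

\begin{proof}
Add three vertices $a,b,t$, and put $X=V+a+b$, $N=X+t$ and $L=|V|+2$. Give weight
$L$ to all edges at $t$. For distinct $x,y\in X$ put $w(xy)=2L+q(xy)$, where
\[
q(ab)=k,\qquad q(ax)=-1\quad(x\in V),\qquad q(xy)=L\quad(xy\in E_H),
\]
and $q$ vanishes on all other pairs. This agrees with the notation of
Section~\ref{secAlgo}. The weights inside $X$ lie between $2L-1$ and $3L$, so $X$
is metric and hence flat.

Call $K\subseteq X$ \emph{active} if it contains $\{a,b\}$ or an edge of $H$. If
$K$ is not active, then $K+t$ is metric and $\cP(K+t)$ consists of singletons. If
$K$ contains an edge of $H$, then $q(K)\ge L-|V|>0$. The other active sets are
the sets $K=I+a+b$ with $I$ independent in $H$, and they have $q(K)=k-|I|$.

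Suppose that $H$ has no independent set of size $k$. Every active set $K$ then
has $q(K)>0$, so $\cP(K+t)=\{K,\{t\}\}$ by \eqref{eqQ} and
Lemma~\ref{lemBasic}(c). All other coalitions split into singletons. Supersets of
active sets in $X$ are active, so Monotonicity holds.

Suppose that $I$ is independent of size $k$, and let $K=I+a+b$. Then
$w(t,K)=\sigma(K)$, so $\sigma(K+t)=\sigma(K)$ by Lemma~\ref{lemBasic}(c). The
partition of $K+t$ into singletons has ratio $(w(K)+w(t,K))/|K|=\sigma(K)$. It is
optimal, so it is $\cP(K+t)$. But $a$ and $b$ are joined in $\{a,b,t\}$, since
$q(ab)>0$. Monotonicity fails.
\end{proof}

For the core of $\ov$ itself, the failure has to occur against the grand
coalition. We arrange this by adding a vertex that holds together all players but
one.

\begin{proposition}\label{propHardTwo}
From $(H,k)$ one can build in polynomial time a complete graph, with positive
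integer weights in $O(n^3)$, such that $\cP(A)$ refines $\cP(N)$ for all $A$ if
and only if $H$ has no independent set of size $k$.
\end{proposition}

\begin{proof}
Add three vertices $s,t,h$ to $V$, and put $L=|V|^2$. For distinct $x,y\in V$ let
\[
w(sx)=L,\qquad w(tx)=L+1,\qquad
w(xy)=\begin{cases}L+2&\text{if }xy\in E_H,\\ 2L+2&\text{otherwise.}\end{cases}
\]
Put $w(st)=k-1$ and $w(th)=1$. Give all other edges at $h$ the weight
$\Omega=1+w(t,N-t)$.

If $A$ contains $t$ and $h$, then $\sigma(A-t)\ge\Omega$ by
Lemma~\ref{lemBasic}(a), so $\cP(A)=\{A-t,\{t\}\}$. This applies to $A=N$. Hence
some $\cP(A)$ fails to refine $\cP(N)$ if and only if there is a set $A$ with
$h\notin A$ such that $t$ lies in a non-trivial block $Y$ of $\cP(A)$.

Suppose that there is such a set, and take $i\in A\setminus Y$. By
Lemma~\ref{lemBasic}(d) and \eqref{eqStrength},
\[
w(i,Y)<\sigma(Y)\le w(t,Y-t).
\]
If $i\in V$, then $w(iy)\ge w(ty)$ for all $y\in Y-t$, a contradiction. So $i=s$,
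and $Y=K+t$ with $\emptyset\ne K\subseteq V$. Let $p=|K|$, and let $m$ be the
number of edges of $H$ inside $K$. Then
\[
pL+k-1=w(s,Y)<\sigma(Y)\le\frac{w(Y)}p=p(L+1)-\frac{Lm}p .
\]
Since $L\ge p^2$, this forces $m=0$ and $p\ge k$. So $H$ has an independent set
of size $k$.

Conversely let $K$ be independent of size $k$. Then $K+t$ is metric, so
$\sigma(K+t)=k(L+1)>kL+k-1=w(s,K+t)$. Hence $K+t$ is a block of $\cP(K+t+s)$.
\end{proof}

\begin{theorem}\label{thHard}
For the correspondence $\cP_G$ on complete graphs with positive integer weights,
each of the following problems is coNP-complete, even when the weights are
bounded by a polynomial in $n$.
\begin{enumerate}[1)]
\item Is $\ov$ superadditive for every superadditive game $v$?
\item Is $\ov$ totally balanced for every totally balanced game $v$?
\item Does $\ov$ have a non-empty core for every convex game $v$?
\end{enumerate}
\end{theorem}

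\begin{proof}
By Theorem~\ref{thKnown} and Lemma~\ref{lemCore}, a negative answer is certified
by sets $A\subseteq B$ such that $\cP(A)$ does not refine $\cP(B)$, with $B=N$
for the third problem. Strength partitions can be computed in polynomial time, so
the three problems are in coNP. Proposition~\ref{propHardOne} gives hardness of
the first two, and Proposition~\ref{propHardTwo} gives hardness of the third.
\end{proof}

\section{Conclusion}

On complete graphs, inheritance of $\cF$-convexity for $\cP_G$ implies
inheritance of superadditivity, which in turn implies that the restriction of
every convex game has a non-empty core. The strongest of these properties can be
recognized in polynomial time, on all graphs with positive weights, while the two
weaker ones are coNP-complete.

Our reductions use large cliques and unequal weights. They leave open the
complexity of inheritance of superadditivity on graphs of bounded degree and on
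unweighted graphs. Another direction is to replace the strength by a different
measure of cohesion, such as edge-connectivity. The proof of
Proposition~\ref{propCrit} uses only the description of the blocks in
Lemma~\ref{lemBasic}(b), so it carries over. The next step would be an analogue
of Lemma~\ref{lemFlat}.

\end{document}
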